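\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Bo}{\mathrm{Borel}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Borel Distribution: Stein's Method up to Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
For $0<\lambda<1$, Daly and Shneer bounded the total variation distance between the $\Bo(\lambda)$ distribution and a positive integer-valued random variable $W$ of the same mean by $(1-\lambda)^{-2}$ times a size-bias discrepancy. Their discrepancy itself involves a Borel random variable, and they left its removal open. We prove a bound whose discrepancy involves no Borel variable and whose constant has the optimal order $(1-\lambda)^{-1}$. It follows from a weighted inequality which holds for all $0<\lambda\leq1$ without moment assumptions. We also compute the exact Stein factors of the Daly--Shneer equation. Applications to the M/G/1 busy period, and to percolation on transitive graphs with a small random walk bubble, give error bounds which extend to $\lambda=1$.
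\vspace{12pt}

\section{Introduction}

Let $Z$ be the total progeny of a Galton--Watson process with one ancestor and $\Po(\lambda)$ offspring, where $0<\lambda\leq1$. Splitting the population at the first generation gives
\begin{equation}\label{eq:rep}
Z\stackrel{d}{=}1+\sum_{i=1}^\xi Z_i\,,
\end{equation}
with $\xi\sim\Po(\lambda)$ and copies $Z_1,Z_2,\ldots$ of $Z$, all independent. The law of $Z$ is the Borel distribution $\Bo(\lambda)$, which has mass function
\[
q(j)=\frac{e^{-\lambda j}(\lambda j)^{j-1}}{j!}\,,\qquad j\in\N=\{1,2,\ldots\}\,.
\]
Its mean is $(1-\lambda)^{-1}$, which we read as $\infty$ when $\lambda=1$. It is the law of the number of customers in an M/D/1 busy period, and arises as a limit for component sizes in random graphs \cite{janson08} and for final sizes of epidemics \cite{vonbahr80,ball95}.

Stein's method (see \cite{ross11} for a survey) was brought to Borel approximation by Daly and Shneer \cite{daly19}. Suppose that $\lambda<1$ and that $W$ takes values in $\N$ with $\E W=(1-\lambda)^{-1}$. Let $W^\star$ have the size-biased law $\Prob(W^\star=j)=j\Prob(W=j)/\E W$, and let $I$ be Bernoulli with mean $\lambda$. Taking $W$, $W^\star$, $I$ and $Z$ to be independent, their Theorem 2.4 states that
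\begin{equation}\label{eq:ds}
d_{TV}(\law(W),\Bo(\lambda))\leq\frac{1}{(1-\lambda)^2}\,d_{TV}\big(\law(W^\star),\law((1-I)W+I(Z+W^\star))\big)\,,
\end{equation}
where $d_{TV}(\law(X),\law(Y))=\sup_A|\Prob(X\in A)-\Prob(Y\in A)|$. Since $Z$ appears on the right, estimating that side tends to bring back the very distance being bounded. For this reason their application of (\ref{eq:ds}) to the M/G/1 queue requires $\lambda<1/2$. They leave open the problems of removing $Z$ from the bound and of reaching all $\lambda<1$; see their Section 1 and Remark 2.5. We know of no later improvement of (\ref{eq:ds}).

In this note we solve both problems and find the correct dependence on $\lambda$. Under the same assumptions, we show that
\begin{equation}\label{eq:intro}
d_{TV}(\law(W),\Bo(\lambda))\leq\frac{24}{1-\lambda}\,d_{TV}\big(\law(W^\star),\law(W+IW^\star)\big)\,,
\end{equation}
and that for no $\lambda$ can 24 be replaced by a number below $2/7$. We deduce (\ref{eq:intro}) from a stronger, weighted bound, which needs no moment assumption and includes the critical case $\lambda=1$. Its weights are, up to an absolute constant, the smallest possible among non-increasing weights. We also show that the best constant in (\ref{eq:ds}) itself lies between $\sinh(\lambda)/(\lambda(1-\lambda))$ and $\min\{e^\lambda,2\}$ times this quantity. The upper value is smaller than $(1-\lambda)^{-2}$ for every $0<\lambda<1$.

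The starting point is that $W^\star\stackrel{d}{=}W+IW^\star$ is the Stein identity of Barbour, Chen and Loh \cite{bcl92} for $W-1$ to be compound Poisson, with jumps distributed as $W$ itself. For $W=Z$ this identity is (2.2) of \cite{daly19}, and is equivalent to a geometric sum representation due to Aldous and Pitman \cite{aldous98}. We invert it using generating functions, in the spirit of Barbour and Utev \cite{barbour98}, to show that $W$ nearly satisfies (\ref{eq:rep}). One may then iterate (\ref{eq:rep}), as in the direct argument in Section 3 of \cite{daly19}, but this loses a factor $(1-\lambda)^{-1}$. The main new step is to avoid this loss by using the smoothing that the iteration itself creates. We measure smoothness by the distance between a law and its translate, as is usual in integer-valued approximation (see, for example, \cite{pekoz13}).

Section \ref{sec:stein} contains the main theorem and the proof of its optimality. In Section \ref{sec:exact} we solve the Stein equation of \cite{daly19} explicitly and sharpen (\ref{eq:ds}). Sections \ref{sec:q} and \ref{sec:perc} give applications to queues and to percolation. We do not treat $\lambda>1$, and we do not claim that numerical constants such as 24 are best possible.

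\section{Borel approximation up to criticality}\label{sec:stein}

The main result of this section is Theorem \ref{thm:main}. Unless stated otherwise, $0<\lambda\leq1$, $Z\sim\Bo(\lambda)$, and $W$ is an arbitrary $\N$-valued random variable with mass function $p$. We write $G$ and $P$ for the probability generating functions of $Z$ and $W$. For a power series $H$ we let $\|H\|_1$ be the sum of the absolute values of its coefficients, so that $\|H_1H_2\|_1\leq\|H_1\|_1\|H_2\|_1$. By (\ref{eq:rep}) and differentiation, for $0<z<1$,
\begin{equation}\label{eq:G}
G(z)=ze^{\lambda(G(z)-1)}\,,\qquad zG'(z)(1-\lambda G(z))=G(z)\,.
\end{equation}
We will use several times that $jq(j)$ is non-increasing:
\begin{equation}\label{eq:mono}
\frac{(j+1)q(j+1)}{jq(j)}=\lambda e^{-\lambda}\left(1+\frac1j\right)^j\leq\lambda e^{1-\lambda}\leq1\,.
\end{equation}

Our bounds are expressed through the sequence
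\begin{equation}\label{eq:r}
r(k)=(k-1)p(k)-\lambda\sum_{j=1}^{k-1}jp(j)p(k-j)\,,\qquad k\in\N\,,
\end{equation}
which has $r(1)=0$ and generating function
\begin{equation}\label{eq:R}
R(z)=zP'(z)(1-\lambda P(z))-P(z)\,.
\end{equation}
By (\ref{eq:G}), $r$ vanishes if $W\stackrel{d}{=}Z$. If $W'$ is an independent copy of $W$, the sum in (\ref{eq:r}) equals $\frac k2\Prob(W+W'=k)$. Hence $\sum_{k\geq2}|r(k)|/(k-1)<\infty$, and whenever $kf(k)$ is bounded,
\[
\sum_{k\geq2}r(k)f(k)=\E\big[(W-1)f(W)-\lambda W'f(W+W')\big]\,.
\]

We pass from $W$ to $Z$ by way of
\[
W^\circ=1+\sum_{i=1}^\xi W_i\,,
\]
where $\xi\sim\Po(\lambda)$ and the copies $W_i$ of $W$ are independent. Its generating function is $P^\circ(z)=ze^{\lambda(P(z)-1)}$. We first need a smoothing estimate.

\begin{lemma}\label{lem:smooth}
For $t>0$, let $X_t$ have generating function $e^{\lambda t(G(z)-1)}$. Then, for $k\in\N$,
\[
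d_{TV}(\law(X_t),\law(X_t+k))\leq e^{(1-\lambda)t}\min\left\{1,\frac{9k}{16t^2}\right\}\,.
\]
\end{lemma}
\begin{proof}
Steutel and van Harn \cite[Theorem 2.3]{steutel79} show that a mass function $\pi$ on $\{0,1,\ldots\}$ is unimodal if $\pi(0)>0$ and $j\pi(j)=\sum_{i=1}^j\kappa_i\pi(j-i)$ for all $j\geq1$, with $\kappa_i$ non-negative and non-increasing. For $X_t$ this recursion holds with $\kappa_i=\lambda tiq(i)$, so $X_t$ is unimodal by (\ref{eq:mono}). Therefore $d_{TV}(\law(X_t),\law(X_t+1))=\max_j\Prob(X_t=j)$. Moreover, $X_t$ has a generalized Poisson distribution \cite[Theorem 3.1]{finner15}:
\[
\Prob(X_t=j)=e^{(1-\lambda)t}(\lambda e^{1-\lambda})^jg(j)\,,\qquad g(j)=\frac{t(t+j)^{j-1}e^{-t-j}}{j!}\,.
\]
By the triangle inequality it is thus enough to prove that $t^2g(j)\leq9/16=0.5625$ for all $j\geq0$.

We have $t^2g(0)\leq4e^{-2}<0.55$. For $j\geq1$, put $x=t/j$ and $\ell(x)=x-\log(1+x)$. Since $j!\geq\sqrt{2\pi j}\,(j/e)^j$,
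\begin{equation}\label{eq:stirling}
t^2g(j)\leq\frac{x^3}{\sqrt{2\pi}(1+x)}\,j^{3/2}e^{-j\ell(x)}\,.
\end{equation}
If $x\geq2.22$, then $\ell(x)>1.05>\frac32\log2$, so $j^{3/2}e^{-j\ell(x)}\leq e^{-\ell(x)}$ for all $j\in\N$. The right-hand side of (\ref{eq:stirling}) is then at most $x^3e^{-x}/\sqrt{2\pi}\leq27e^{-3}/\sqrt{2\pi}<0.54$. If $x<2.22$, we use $j^{3/2}e^{-j\ell}\leq(3/(2e\ell))^{3/2}$, together with the inequality $\ell(x)\geq3x^2/(6+4x)$, which follows by comparing derivatives. These give
\[
t^2g(j)\leq\frac{(3+2x)^{3/2}}{e^{3/2}\sqrt{2\pi}(1+x)}\,.
\]
This expression increases with $x$, and is less than $0.562$ at $x=2.22$.
\end{proof}

Define the non-decreasing, subadditive function
\[
\omega_\lambda(x)=\min\left\{4\sqrt{x},\frac{1}{1-\lambda}\right\}\,,\qquad x\geq0\,,
\]
and let $\mathcal{U}_\lambda$ be the set of bounded $u:\N\to\mathbb{R}$ such that $|u(j)-u(k)|\leq\omega_\lambda(|j-k|)$ for all $j,k$. The next lemma shows that (\ref{eq:rep}) is stable, uniformly in $\lambda$.

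\begin{lemma}\label{lem:fixed}
For any coupling of $W$ and $W^\circ$,
\[
d_{TV}(\law(W),\Bo(\lambda))\leq\sup_{u\in\mathcal{U}_\lambda}|\E u(W)-\E u(W^\circ)|\leq\E\,\omega_\lambda(|W-W^\circ|)\,.
\]
\end{lemma}
\begin{proof}
Only the first inequality needs proof. By (\ref{eq:G}) we have $P^\circ-G=\lambda M(P-G)$, where
\[
M(z)=z\int_0^1e^{\lambda s(G(z)-1)}e^{\lambda(1-s)(P(z)-1)}\,ds
\]
is a probability generating function. Iterating, for each $n\in\N$,
\begin{equation}\label{eq:iterate}
P-G=\sum_{i=0}^{n-1}\lambda^iM^i(P-P^\circ)+\lambda^nM^n(P-G)\,.
\end{equation}
Let $V_n$ have generating function $M^n$, and put $a_n(k)=\lambda^nd_{TV}(\law(V_n),\law(V_n+k))$. We claim that
\begin{equation}\label{eq:sum}
\sum_{n=0}^\infty a_n(k)\leq\omega_\lambda(k)\,,\qquad k\in\N\,.
\end{equation}
The bound $(1-\lambda)^{-1}$ is clear. For the other, let $T_n$ be the $n$th partial sum of a sequence of independent uniform random variables on $(0,1)$. Then
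\[
M(z)^n=\E\left[e^{\lambda T_n(G(z)-1)}\,z^ne^{\lambda(n-T_n)(P(z)-1)}\right]\,,
\]
so that, given $T_n=t$, we may take $V_n$ to be $X_t$ plus an independent random variable. Since $\lambda^ne^{(1-\lambda)T_n}\leq(\lambda e^{1-\lambda})^n\leq1$, Lemma \ref{lem:smooth} gives
\[
a_n(k)\leq\E\min\left\{1,\frac{9k}{16T_n^2}\right\}=\int_0^1\Prob\left(T_n\leq\tfrac34\sqrt{k/y}\right)dy\,,
\]
where the minimum is read as 1 when $n=0$. For $t>0$, let $\tau=\min\{n:T_n>t\}$. Given $\tau$ and $T_{\tau-1}$, the overshoot $T_\tau-t$ is uniform on an interval $(0,c)$ with $c\leq1$. Wald's identity therefore gives $\sum_{n\geq0}\Prob(T_n\leq t)=\E\tau=2\E T_\tau\leq2t+1$. Hence
\[
\sum_{n=0}^\infty a_n(k)\leq\int_0^1\left(1+\tfrac32\sqrt{k/y}\right)dy=1+3\sqrt k\leq4\sqrt k\,,
\]
which proves (\ref{eq:sum}).

Now fix $A\subseteq\N$ and let $u_n(j)=\sum_{i=0}^{n-1}\lambda^i\Prob(j+V_i\in A)$. Then $u_n\in\mathcal{U}_\lambda$ by (\ref{eq:sum}). Summing the coefficients in (\ref{eq:iterate}) over $A$, and taking $W$ and $Z$ independent, we obtain
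\[
|\Prob(W\in A)-\Prob(Z\in A)|\leq|\E u_n(W)-\E u_n(W^\circ)|+\E a_n(|W-Z|)\,.
\]
We have $a_n\leq1$, and $a_n\to0$ pointwise by (\ref{eq:sum}). The last term thus tends to zero as $n\to\infty$.
\end{proof}

It remains to compare $W$ with $W^\circ$. For $k\geq2$, let
\begin{equation}\label{eq:w}
w_\lambda(k)=\min\left\{\frac{14}{\sqrt{k-1}}\,,\ \frac{e^\lambda}{(1-\lambda)(k-1)}\right\}\,.
\end{equation}

\begin{lemma}\label{lem:solution}
For each $u\in\mathcal{U}_\lambda$ there is a function $f_u$ with $|f_u(k)|\leq w_\lambda(k)$ for all $k\geq2$, such that
\[
\E u(W)-\E u(W^\circ)=\sum_{k\geq2}r(k)f_u(k)\,.
\]
\end{lemma}
\begin{proof}
Let $F(z)=e^{\lambda(1-P(z))}$, so that $P^\circ(z)=z/F(z)$. From (\ref{eq:R}),
\begin{equation}\label{eq:factor}
\frac{d}{dz}\left(\frac{P(z)F(z)}{z}\right)=\frac{F(z)R(z)}{z^2}\,.
\end{equation}
Put $c_k=\int_0^1t^{k-2}F(t)\,dt\leq e^\lambda/(k-1)$. Then $\sum_{k\geq2}|r(k)|c_k<\infty$, which justifies the interchanges of sums and integrals below. Integrating (\ref{eq:factor}) from $z$ to 1 and multiplying by $-P^\circ(z)$, we find that
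\begin{align}
\nonumber P(z)-P^\circ(z)&=-\sum_{k\geq2}r(k)P^\circ(z)\int_z^1t^{k-2}F(t)\,dt\\
\label{eq:expand}&=\sum_{k\geq2}r(k)\int_0^1t^{k-2}\left(\frac{z^kF(tz)}{F(z)}-F(t)P^\circ(z)\right)dt\,.
\end{align}
For $0<t<1$, let $Y_t$ and $Y_t'$ be independent compound Poisson random variables, in which jumps of size $j$ have intensities $\lambda p(j)(1-t^j)$ and $\lambda p(j)t^j$, respectively. Then $1+Y_t+Y_t'\stackrel{d}{=}W^\circ$ and $F(tz)/F(z)=F(t)\E z^{Y_t}$. Summing the coefficients in (\ref{eq:expand}) against $u$ gives the required identity, with
\[
f_u(k)=\int_0^1t^{k-2}F(t)\,\E\left[u(k+Y_t)-u(1+Y_t+Y_t')\right]dt\,.
\]
Thus $|f_u(k)|\leq\int_0^1t^{k-2}F(t)\,\E\,\omega_\lambda(|k-1-Y_t'|)\,dt$. This is at most $c_k/(1-\lambda)$, which gives the second bound in (\ref{eq:w}). For the first, note that $F(t)\E Y_t'=\lambda tP'(t)F(t)=-tF'(t)$. Integrating by parts,
\[
\int_0^1t^{k-2}F(t)\,\E|k-1-Y_t'|\,dt\leq(k-1)c_k-\int_0^1t^{k-1}F'(t)\,dt=2(k-1)c_k-1\,,
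\]
which is at most $2e-1$. The Cauchy--Schwarz inequality now yields
\[
|f_u(k)|\leq4\sqrt{(2e-1)c_k}\leq4\sqrt{\frac{e(2e-1)}{k-1}}\leq\frac{14}{\sqrt{k-1}}\,.\qedhere
\]
\end{proof}

We can now give our main result.

\begin{theorem}\label{thm:main}
Let $W$ be a positive integer-valued random variable.
\begin{enumerate}
\item[(a)] For every $0<\lambda\leq1$, with $r$ and $w_\lambda$ given by (\ref{eq:r}) and (\ref{eq:w}),
\[
d_{TV}(\law(W),\Bo(\lambda))\leq\sum_{k\geq2}w_\lambda(k)|r(k)|\,.
\]
\item[(b)] If $0<\lambda<1$ and $\E W=(1-\lambda)^{-1}$, then
\[
d_{TV}(\law(W),\Bo(\lambda))\leq\frac{K_\lambda}{1-\lambda}\,d_{TV}\big(\law(W^\star),\law(W+IW^\star)\big)\,,
\]
where $K_\lambda=\min\{24,\,3e^\lambda/(2(1-\lambda))\}$, $I$ is Bernoulli with mean $\lambda$, and $W$, $W^\star$ and $I$ are independent.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{lem:fixed} and \ref{lem:solution}. In the setting of (b) we have $\Prob(W^\star=k)=(1-\lambda)kp(k)$, and so
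\begin{equation}\label{eq:rsb}
(1-\lambda)r(k)=\Prob(W^\star=k)-\Prob(W+IW^\star=k)\,.
\end{equation}
The positive and negative parts of $r$ therefore each sum to $(1-\lambda)^{-1}$ times the distance on the right-hand side of (b). At least one of them vanishes at $k=2$, and $w_\lambda$ is decreasing. So (b) follows from (a), since $w_\lambda(2)+w_\lambda(3)\leq K_\lambda$.
\end{proof}

Both parts of the theorem are sharp up to absolute constants.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Fix $0<\lambda\leq1$. If Theorem \ref{thm:main}(a) holds for all $W$ with a non-negative, non-increasing sequence $v$ in place of $w_\lambda$, then $v(k)\geq w_\lambda(k)/77$ for all $k\geq2$.
\item[(b)] Fix $0<\lambda<1$. If Theorem \ref{thm:main}(b) holds for all $W$ of mean $(1-\lambda)^{-1}$ with a constant $K$ in place of $K_\lambda$, then $K\geq2/7$.
\end{enumerate}
\end{theorem}
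\begin{proof}
(a) Fix $k\geq2$ and $0<\varepsilon<1$, and take $P(z)=G((1-\varepsilon)z+\varepsilon z^k)$. By (\ref{eq:G}), $P(z)F(z)=(1-\varepsilon)z+\varepsilon z^k$, so (\ref{eq:factor}) gives $R(z)=\varepsilon(k-1)z^ke^{\lambda(P(z)-1)}$. Thus $r$ is non-negative, vanishes below $k$, and sums to $\varepsilon(k-1)$. Also $p(j)=(1-\varepsilon)^jq(j)$ for $j<k$. It follows that
\[
\sum_{j<k}\left(1-(1-\varepsilon)^j\right)q(j)\leq d_{TV}(\law(W),\Bo(\lambda))\leq\varepsilon(k-1)v(k)\,.
\]
Letting $\varepsilon\to0$, we get $(k-1)v(k)\geq\sum_{j<k}jq(j)$.

Put $x=\min\{k-1,(1-\lambda)^{-2}\}\geq1$ and $n=\lceil x\rceil\leq k-1$. We have $j!\leq e\sqrt j\,(j/e)^j$ and $\lambda e^{1-\lambda}\geq\lambda(2-\lambda)\geq1-1/x$. So, for $j\leq n$,
\[
jq(j)\geq\frac{e^{-\lambda}(\lambda e^{1-\lambda})^{j-1}}{\sqrt j}\geq\frac{1-(j-1)/x}{e\sqrt{x+1}}\,.
\]
The numerators on the right sum to $n-n(n-1)/(2x)$, which is at least $(x+1)/2$ because $n-1<x\leq n$. Hence $v(k)\geq\sqrt x/(2e(k-1))$. On the other hand $w_\lambda(k)\leq14\sqrt x/(k-1)$, and $28e<77$.

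(b) Let $H(z)=z(1-z)^2$ and $P=G+\varepsilon H$, where $0<\varepsilon\leq q(2)/2$. Then $W$ has mean $(1-\lambda)^{-1}$ and is at distance $2\varepsilon$ from $\Bo(\lambda)$, while
\[
R=\varepsilon\left(zH'-H-\lambda zGH'-\lambda zG'H\right)-\lambda\varepsilon^2zHH'\,.
\]
Here $\|zH'-H\|_1=4$ and $\|GH'\|_1\leq8$. By (\ref{eq:mono}), $\|(1-z)G'\|_1\leq2q(1)$, so that $\|G'H\|_1\leq4e^{-\lambda}$. Since $4+8\lambda+4\lambda e^{-\lambda}<14$, we have $\|R\|_1\leq14\varepsilon$ for small $\varepsilon$. By (\ref{eq:rsb}), $d_{TV}(\law(W^\star),\law(W+IW^\star))\leq7(1-\lambda)\varepsilon$, and so $2\varepsilon\leq7K\varepsilon$.
\end{proof}

\section{Exact Stein factors for the Daly--Shneer equation}\label{sec:exact}

We now return to the discrepancy in (\ref{eq:ds}), for which more precise constants can be found. For $\lambda<1$ and $A\subseteq\N$, the Stein equation of \cite{daly19} is
\begin{equation}\label{eq:dsstein}
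\mathbf{1}_A(k)-\Prob(Z\in A)=(1-\lambda)\big((k-1)f_A(k)-\lambda k\,\E f_A(k+Z)\big)\,,\qquad k\in\N\,,
\end{equation}
with $f_A(1)=0$. The corresponding analogue of (\ref{eq:r}), which we define for all $0<\lambda\leq1$, is
\[
\tilde r(k)=(k-1)p(k)-\lambda\sum_{j=1}^{k-1}jp(j)q(k-j)\,.
\]
Its generating function is $\mathcal{A}P$, where $\mathcal{A}H=zH'(1-\lambda G)-H$. For $k\geq2$, let
\[
b_k=\int_0^1t^{k-2}e^{\lambda k(1-t)}\,dt\,,\qquad\sigma_k=b_k\,\Prob(Z<k)\,.
\]
Since $te^{\lambda(1-t)}<1$ for $0<t<1$, the sequence $b_k$ decreases to zero. Note that $b_2=e^\lambda\sinh(\lambda)/\lambda$ and $\sigma_2=\sinh(\lambda)/\lambda\in(1,3/2)$.

By (\ref{eq:G}) we have $(H/G)'=G'G^{-2}\mathcal{A}H$. Hence the function
\[
D_k(z)=-G(z)\int_z^1\frac{s^kG'(s)}{G(s)^2}\,ds=-G(z)\int_{G(z)}^1v^{k-2}e^{\lambda k(1-v)}\,dv
\]
satisfies $\mathcal{A}D_k=z^k$. Write the last integral as $b_k$ minus the integral over $(0,G(z))$, substitute $v=tG(z)$, and use (\ref{eq:G}) again. This gives
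\begin{equation}\label{eq:Dk}
D_k=\phi_k-b_kG\,,\qquad\text{where}\quad\phi_k(z)=z^k\int_0^1t^{k-2}e^{\lambda k(1-t)G(z)}\,dt\,.
\end{equation}
The coefficients of $\phi_k$ are non-negative and sum to $b_k$. Let $d_k(j)$ be the coefficient of $z^j$ in $D_k$, and write $d_k(A)=\sum_{j\in A}d_k(j)$. If $\sum_kb_k|\tilde r(k)|<\infty$, then integrating $(P/G)'$ from $z$ to 1 gives $P-G=\sum_{k\geq2}\tilde r(k)D_k$, and so
\begin{equation}\label{eq:linear}
\Prob(W\in A)-\Prob(Z\in A)=\sum_{k\geq2}\tilde r(k)d_k(A)\,.
\end{equation}

For $\lambda<1$, taking $W$ constant in (\ref{eq:linear}) shows that $f_A(k)=d_k(A)/(1-\lambda)$, $k\geq2$, solves (\ref{eq:dsstein}). It is the only bounded solution. Indeed, the difference $g$ of two such solutions satisfies $|g(k)|\leq\frac{\lambda k}{k-1}\sup_{j>k}|g(j)|$ for $k\geq2$, so $g$ vanishes for all large $k$, and then for all $k$.

\begin{lemma}\label{lem:sigma}
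For $k\geq3$, $\sigma_k<1$.
\end{lemma}
\begin{proof}
The function $e^{-\lambda}b_k=\int_0^1t^{k-2}e^{\lambda(k-1-kt)}\,dt$ is convex in $\lambda$, with derivative zero at $\lambda=0$, and so is non-decreasing on $(0,1]$. So is $e^\lambda\Prob(Z<k)=\sum_{j<k}j^{j-1}(\lambda e^{-\lambda})^{j-1}/j!$. We may therefore take $\lambda=1$. Then
\[
b_3=\frac{e^3-4}{9}<1.8\,,\qquad b_4=\frac{e^4-13}{32}<1.31\,,\qquad b_6=\frac{e^6-115}{324}<0.9\,,
\]
while $\Prob(Z\leq2)<0.51$ and $\Prob(Z\leq4)<0.63$. As $b_k$ is decreasing, these estimates cover the cases $k=3$, $k\in\{4,5\}$ and $k\geq6$.
\end{proof}

\begin{lemma}\label{lem:exact}
For $k\geq2$, $\sup_{A\subseteq\N}|d_k(A)|=\sigma_k$. Consequently, for $0<\lambda<1$,
\[
\sup_{A\subseteq\N}|f_A(k)|=\frac{\sigma_k}{1-\lambda}\qquad\text{and}\qquad\sup_{A\subseteq\N}\,\sup_{k\in\N}|f_A(k)|=\frac{\sinh(\lambda)}{\lambda(1-\lambda)}\,.
\]
\end{lemma}
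\begin{proof}
By (\ref{eq:Dk}), $d_k(\N)=0$ and $d_k(j)=-b_kq(j)$ for $j<k$. For the first claim it is therefore enough to show that $d_k(j)\geq0$ for $j\geq k$, which we do by induction on $j$.

By (\ref{eq:G}), $(1-\lambda G)^{-1}=1+\lambda zG'$. The coefficients $\alpha(0)=1$ and $\alpha(i)=\lambda iq(i)$ of this series are non-increasing, by (\ref{eq:mono}). Since $zD_k'=(z^k+D_k)(1-\lambda G)^{-1}$, for $j\geq k$ we have
\[
(j-1)d_k(j)=\alpha(j-k)+\sum_{i<j}d_k(i)\alpha(j-i)\,.
\]
Suppose that $d_k(i)\geq0$ for $k\leq i<j$. Then $d_k(i)\alpha(j-i)\geq d_k(i)\alpha(j-k)$ for every $i<j$, whether $i<k$ or $i\geq k$. Hence
\[
(j-1)d_k(j)\geq\alpha(j-k)\left(1-\sigma_k+\sum_{i=k}^{j-1}d_k(i)\right)\,.
\]
For $k\geq3$ this is non-negative by Lemma \ref{lem:sigma}, including when $j=k$. For $k=2$ we start from $d_2(2)=1-b_2q(2)=(1+e^{-2\lambda})/2>1/2$; the bracket is then positive for $j\geq3$ because $\sigma_2<3/2$. This proves the first claim. The others follow, as $\sigma_k<1<\sigma_2$ for $k\geq3$.
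\end{proof}

In particular, the uniform bound $(1-\lambda)^{-2}$ on $f_A$, which Remark 2.5 of \cite{daly19} suggests may be best possible, is too large by a factor of order $(1-\lambda)^{-1}$.

\begin{theorem}\label{thm:linear}
\begin{enumerate}
\item[(a)] For $0<\lambda\leq1$ and every positive integer-valued $W$,
\[
d_{TV}(\law(W),\Bo(\lambda))\leq\sum_{k\geq2}\sigma_k|\tilde r(k)|\,,
\]
and none of the weights $\sigma_k$ can be decreased.
\item[(b)] For $0<\lambda<1$, let $C_\lambda$ be the smallest constant which can replace $(1-\lambda)^{-2}$ in (\ref{eq:ds}), for all positive integer-valued $W$ of mean $(1-\lambda)^{-1}$. Then
\[
\frac{\sinh(\lambda)}{\lambda(1-\lambda)}\leq C_\lambda\leq\min\{e^\lambda,2\}\frac{\sinh(\lambda)}{\lambda(1-\lambda)}<\frac{1}{(1-\lambda)^2}\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume that the sum is finite. Since $b_k\leq e^\lambda\sigma_k$, the bound follows from (\ref{eq:linear}) and Lemma \ref{lem:exact}. For $0<\varepsilon\leq1/b_k$, $P=G+\varepsilon D_k$ is a probability generating function with $\mathcal{A}P=\varepsilon z^k$, and its law is at distance exactly $\varepsilon\sigma_k$ from $\Bo(\lambda)$.

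(b) Let $\delta$ be the distance on the right-hand side of (\ref{eq:ds}). We have
\[
(1-\lambda)\tilde r(k)=\Prob(W^\star=k)-\Prob((1-I)W+I(Z+W^\star)=k)\,,
\]
so the positive and negative parts of $\tilde r$ each sum to $\delta/(1-\lambda)$. Part (a) gives $C_\lambda\leq2\sigma_2/(1-\lambda)$. By (\ref{eq:Dk}), for fixed $A$ all the $d_k(A)$ lie in $[-b_2\Prob(Z\in A),\,b_2\Prob(Z\notin A)]$, an interval of length $b_2$. So (\ref{eq:linear}) also gives $C_\lambda\leq b_2/(1-\lambda)$, where $b_2=\sum_{n\geq0}(2\lambda)^n/(n+1)!<(1-\lambda)^{-1}$.

For the lower bound, take $P=G+\varepsilon(D_k-D_2)$ with $k\geq3$. Coefficient by coefficient, we have
\[
\phi_2\leq z^2e^{2\lambda G}=e^{2\lambda}G^2\leq\frac{2e^{2\lambda}}{\lambda}G\,.
\]
The last step holds because the coefficient of $z^j$ in $G^2$ is $2(j-1)q(j)/(\lambda j)$, as (\ref{eq:r}) vanishes for $p=q$. Hence $P$ is a probability generating function for small $\varepsilon>0$. Letting $z\uparrow1$ in $\mathcal{A}P=\varepsilon(z^k-z^2)$ shows that $\E W=(1-\lambda)^{-1}$. Thus $\delta=(1-\lambda)\varepsilon$, while $d_{TV}(\law(W),\Bo(\lambda))\geq\varepsilon(\sigma_2-\sigma_k)$. Now let $k\to\infty$.
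\end{proof}

\section{Total progeny and the M/G/1 busy period}\label{sec:q}

Let $N$ be the total progeny of a Galton--Watson process with one ancestor, whose offspring variable $\nu$ has mean $\lambda\in(0,1]$ and is not identically 1, so that $N$ is almost surely finite. A Poisson $\nu$ satisfies $\nu^\star-1\stackrel{d}{=}\nu$, and the Stein--Chen method measures departure from the Poisson law by
\[
\theta=\lambda\,\E|\nu^\star-1-\nu|\,,
\]
for a chosen coupling of $\nu$ and $\nu^\star$. Theorem \ref{thm:main} shows that the same quantity controls the departure of $N$ from the Borel law, with no loss as $\lambda\uparrow1$.

\begin{theorem}\label{thm:gw}
For $N$ as above and any coupling of $\nu$ and $\nu^\star$,
\[
d_{TV}(\law(N),\Bo(\lambda))\leq30\,\theta\,.
\]
\end{theorem}
\begin{proof}
We may assume that $\theta\leq1/30$. Let $\varphi$ be the generating function of $\nu$, and put
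\[
\psi(s)=\frac{\varphi'(s)-\lambda\varphi(s)}{1-\lambda s}=\lambda\,\E\left[\frac{s^{\nu^\star-1}-s^\nu}{1-s}\right]\frac{1-s}{1-\lambda s}\,.
\]
Since $\|(s^a-s^b)/(1-s)\|_1=|a-b|$ and $\|(1-s)/(1-\lambda s)\|_1\leq2$, we have $\|\psi\|_1\leq2\theta$. Take $W=N$, so that $P=z\varphi(P)$ and $zP'-P=z^2\varphi'(P)P'$. By (\ref{eq:R}),
\[
R=z^2P'\,\big(\varphi'(P)-\lambda\varphi(P)\big)=z\psi(P)\,(P+R)\,.
\]
As $\|z\psi(P)\|_1\leq2\theta<1$, it follows that $R=P\sum_{n\geq1}(z\psi(P))^n$, and so $\|R\|_1\leq2\theta/(1-2\theta)\leq15\theta/7$. The result follows from Theorem \ref{thm:main}(a), since $w_\lambda\leq14$.
\end{proof}

Now consider an M/G/1 queue with arrival rate $\lambda$ and service time $S$, where $\E S=1$ and $\Var(S)<\infty$. The number $N$ of customers served in a busy period is the total progeny for the mixed Poisson offspring variable $\nu\sim\Po(\lambda S)$. Here $\nu^\star-1\sim\Po(\lambda S^\star)$, where the size-biased version $S^\star$ is stochastically larger than $S$; see \cite{arratia19}. A monotone coupling thus gives $\theta=\lambda^2(\E S^\star-1)=\lambda^2\Var(S)$, and
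\begin{equation}\label{eq:queue}
d_{TV}(\law(N),\Bo(\lambda))\leq30\lambda^2\,\Var(S)\qquad\text{for all }0<\lambda\leq1\,.
\end{equation}
This order cannot be improved in general. If $S\leq s_0$ almost surely, Taylor's theorem gives
\[
\Prob(N=1)-\Prob(Z=1)=\E e^{-\lambda S}-e^{-\lambda}\geq\tfrac12e^{-s_0}\lambda^2\,\Var(S)\,.
\]

\begin{remark}
\emph{Daly and Shneer obtain $\lambda^2\E[S|S-1|]/(1-2\lambda)$ for $\lambda<1/2$ by Stein's method, and $\lambda^2\Var(S)/(1-\lambda)$ for $\lambda<1$ by a direct argument. The latter is smaller than (\ref{eq:queue}) for $\lambda<29/30$, but diverges in heavy traffic. Total progenies can also be studied through the exact formula of Dwass \cite{dwass69}. The purpose of this example is to show that Stein's method now covers the whole range $0<\lambda\leq1$.}
\end{remark}

\section{Size of a percolation cluster on a transitive graph}\label{sec:perc}

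In our final example the branching structure is only approximate. Let $\Gamma$ be a finite or infinite simple vertex-transitive graph of degree $\Delta\in\N$. Declare its edges open independently with probability $1-e^{-\lambda/\Delta}$, where $0<\lambda\leq1$, and let $W$ be the number of vertices in the open cluster of a fixed vertex $o$. The number of open edges at a vertex is stochastically smaller than $\Po(\lambda)$. So $W$ is stochastically smaller than $Z$, and in particular is finite. Let $Q$ be the transition matrix of simple random walk on $\Gamma$, and define the bubble sum
\[
\beta=\frac12\sum_{m\geq2}(m+1)\lambda^mQ^m(o,o)\,.
\]
Here it is convenient to apply Lemma \ref{lem:fixed} directly.

\begin{theorem}\label{thm:perc}
If $0<\lambda\leq1$ and $\beta\leq1$, then
\[
\frac{\lambda^2e^{-2\lambda}}{\Delta}\leq d_{TV}(\law(W),\Bo(\lambda))\leq6\beta\log(e/\beta)\,.
\]
\end{theorem}
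\begin{proof}
The lower bound holds because
\[
\Prob(W=2)=\Delta(1-e^{-\lambda/\Delta})e^{-2\lambda(\Delta-1)/\Delta}\geq\lambda e^{-2\lambda}(1+\lambda/\Delta)\,,
\]
whereas $q(2)=\lambda e^{-2\lambda}$.

For the upper bound, take $\xi\sim\Po(\lambda)$, uniformly chosen neighbours $v_1,v_2,\ldots$ of $o$, and a sequence of percolation configurations, all independent. Let $C_i$ be the cluster of $v_i$ in the $i$th configuration. By transitivity we may take $W^\circ=1+\sum_{i\leq\xi}|C_i|$. Put $B_0=\{o\}$. Given $H_i=B_0\cup\cdots\cup B_{i-1}$, let $B_i\subseteq C_i$ be the cluster of $v_i$ in the $i$th configuration after the vertices of $H_i$ have been deleted, with $B_i=\emptyset$ if $v_i\in H_i$.

The set $\{v_1,\ldots,v_\xi\}$ contains each neighbour of $o$ independently with probability $1-e^{-\lambda/\Delta}$. When the cluster of $o$ in a single configuration is explored through these neighbours in turn, no edge of $\Gamma\setminus H_i$ has been examined before step $i$. We may therefore take $W=1+\sum_{i\leq\xi}|B_i|$.

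Let $J_i$ be the set of vertices of $H_i$ joined to $B_i$ by an edge which is open in the $i$th configuration, with $J_i=\{v_i\}$ if $v_i\in H_i$. By considering the last exit of an open path from $B_i$, we see that $C_i\setminus B_i$ is the union of the clusters in $\Gamma\setminus B_i$ of the vertices of $J_i$. Condition on $H_i$, $v_i$, $B_i$ and the states in the $i$th configuration of the edges touching $B_i$. This determines $J_i$ and leaves the law of the other edges unchanged, so the size of each of these clusters is stochastically smaller than $Z$. For any $0<\mu\leq\lambda$, subadditivity then gives
\[
\E\,\omega_\mu(W^\circ-W)\leq\E\left[\sum_{i\leq\xi}|J_i|\right]\E\,\omega_\mu(Z)\,.
\]
Let $\gamma(x)=\Prob(x\in C_1)$. A union bound over paths gives $\lambda\gamma(x)\leq\sum_{m\geq1}\lambda^mQ^m(o,x)$. We have $J_i\subseteq C_i\cap(\{o\}\cup C_1\cup\cdots\cup C_{i-1})$, and the $C_i$ are independent. Since $Q$ is symmetric and $Q(o,o)=0$,
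\[
\E\sum_{i\leq\xi}|J_i|\leq\lambda\gamma(o)+\frac{\lambda^2}{2}\sum_x\gamma(x)^2\leq\sum_{m\geq2}\left(1+\frac{m-1}{2}\right)\lambda^mQ^m(o,o)=\beta\,.
\]

We apply Lemma \ref{lem:fixed} with parameter $\mu=\min\{\lambda,1-\beta/4\}$. The version of $W^\circ$ for this parameter is obtained by deleting each summand $|C_i|$ independently with probability $1-\mu/\lambda$, which removes $\lambda-\mu$ summands on average. Hence
\[
d_{TV}(\law(W),\Bo(\mu))\leq(\beta+\lambda-\mu)\,\E\,\omega_\mu(Z)\,.
\]
The same deletion applied to (\ref{eq:rep}) gives $d_{TV}(\Bo(\lambda),\Bo(\mu))\leq(\lambda-\mu)\E\,\omega_\mu(Z)$. As $\lambda-\mu\leq\beta/4$ and $(1-\mu)^{-1}\leq4/\beta$, we conclude that
\[
d_{TV}(\law(W),\Bo(\lambda))\leq6\beta\,\E\min\{\sqrt Z,1/\beta\}=6\beta\int_0^{1/\beta}\Prob(Z>y^2)\,dy\,.
\]
Finally, $Z$ is stochastically smaller than a $\Bo(1)$ variable, whose mass at $j$ is at most $(2\pi)^{-1/2}j^{-3/2}$. For $x\geq1$, convexity gives $\Prob(Z>x)\leq\sqrt{2/\pi}\,(\lfloor x\rfloor+\frac12)^{-1/2}\leq x^{-1/2}$. The integral is therefore at most $1+\log(1/\beta)$.
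\end{proof}

On any such graph $Q^m(o,o)\leq1/\Delta$ for $m\geq1$, so $\beta\leq1/(2\Delta(1-\lambda)^2)$. On the lattice $\mathbb{Z}^n$, the standard estimate $\sum_{m\geq2}(m-1)Q^m(o,o)=O(1/n)$ as $n\to\infty$ (see Chapter 5 of \cite{heydenreich17}) gives $\beta=O(1/n)$. The error there is thus $O(n^{-1}\log n)$, uniformly in $0<\lambda\leq1$. For fixed $\lambda$ this matches the lower bound apart from the logarithm, and we do not know whether the logarithm is needed.

\end{document}
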